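\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{The Forets--Pouly Error Bounds for Carleman Linearization by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forets and Pouly proved two bounds on the truncation error of Carleman
linearization for quadratic differential equations without constant term. The
first assumes an a priori bound on the solution and rests on the evaluation of a
multiple integral. The second, their main result, needs only the initial state
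and holds up to an explicit time; its proof uses path sums, generating functions
and contour integrals. We obtain both inequalities, with the same constants, from
one finite induction whose step is the fundamental theorem of calculus. After a
change of time and a rescaling, the blocks of the error are dominated by the
successive derivatives of $z^N/(1-cz)$. No series expansion of the solution is
needed.
\end{abstract}

\paragraph{Keywords:} Carleman linearization, quadratic ODEs, truncation error,
integral inequalities, logarithmic norm.

\section{Introduction}

Carleman linearization \cite{Carleman} treats the monomials in the state of a
polynomial differential equation as new unknowns. These satisfy an infinite
linear system, and discarding the monomials of degree above $N$ leaves a finite
one. To use the finite system in a certified computation, one must know how far
its solution lies from the true one.

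Forets and Pouly \cite{FP} gave two explicit answers. Their Theorem~4.2 assumes a
bound on the solution. Following Bellman and Richardson \cite{BR}, they integrate
the error equations backwards, from degree $N$ down to degree one, and evaluate
the resulting $N$-fold integral by symmetrization. Their Theorem~4.3 involves only
the initial state and has a separate, much longer proof. There the Taylor
coefficients of the error are written as sums over paths, a recurrence for their
norms is solved by generating functions and partial fractions, and a triple sum
is evaluated by contour integration.

Later work has gone in several directions. Liu et al.\ \cite{Liu} treat
dissipative systems, and reuse the multiple integral of \cite{FP} in the unforced
case. Amini, Zheng, Sun and Motee \cite{AZSM} allow analytic vector fields.
Boreale and Collodi \cite{BC} handle arbitrary degree by a Dyson--Duhamel
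expansion, given a bound on the solution. Two recent papers are closest to the
second theorem. Das et al.\ \cite[Lemma~23]{Das} identify the truncated solution
with a Taylor polynomial of the true solution in the amplitude of the initial
state. Arseniev et al.\ \cite{Ars} state a Euclidean, logarithmic-norm form of the
bound, as a geometric tail. (They defer its derivation to their Methods section
and supplement, which we have not been able to consult.)

The shortest other route to the second theorem that we know is the one these two
papers suggest, a majorant argument in the manner of Wild \cite{Wild}. One expands
in the initial state, identifies the truncation with a partial sum, bounds the
terms by induction, shows that the series sums to the solution on the whole time
interval, and adds up the tail.

Here we show that one induction and a short growth estimate are enough, with no
expansion to construct, identify or sum. As in \cite{FP}, the system is
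\begin{equation}\label{eq:ode}
x'=F_1x+F_2(x\otimes x),\qquad x(0)=x_0\in\R^n,
\end{equation}
with constant matrices $F_1\in\R^{n\times n}$ and $F_2\in\R^{n\times n^2}$. The
contributions are the following.
\begin{itemize}
\item We prove the bound from the initial state \cite[Theorem~4.3]{FP}, with the
same constants and time horizon, directly from the error equations.
\item The same lemma, with other values of its two parameters, gives the
inequality of \cite[Theorem~4.2]{FP} under its a priori hypothesis, without the
multiple integral. One convergence assertion attached to that inequality in
\cite{FP} is false as stated; we prove it under a smallness condition.
\end{itemize}
The bounds themselves are not new. Backwards integration comes from \cite{BR,FP},
and the growth estimate is a case of Bihari's inequality \cite{Bihari} that also
appears in \cite[Proposition~4.4]{FP}; both are derived again below. What we add
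is the induction hypothesis \eqref{eq:claim}, which combines them without loss.

Sections~\ref{sec:prelim} and~\ref{sec:embedding} fix the notation and recall the
embedding. The theorems are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors carry the supremum norm, and matrices the induced norm, that is, the
largest absolute row sum. The $n\times n$ identity matrix is $\Id$. Throughout,
$x$ solves \eqref{eq:ode} on an interval $I\subset[0,\infty)$ containing $0$, and
\[
r:=\norm{x_0},\qquad b:=\norm{F_2}.
\]

\subsection{Kronecker product and Kronecker power}

The Kronecker product $A\otimes B$ is the block matrix $(A_{ij}B)$, and $A^{[k]}$
is the product of $k$ copies of $A$, with $A^{[0]}=1$. Vectors count as matrices
with one column. We have $(A\otimes B)(C\otimes D)=AC\otimes BD$ when the sizes
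match. The absolute row sums of $A\otimes B$ are the products of those of $A$ with
those of $B$, so
\begin{equation}\label{eq:cross}
\norm{A\otimes B}=\norm{A}\,\norm{B}.
\end{equation}

\subsection{Logarithmic norm}

Fix any real number $a$ such that
\begin{equation}\label{eq:a}
\norm{e^{tF_1}}\le e^{at}\qquad\text{for all }t\ge0.
\end{equation}
One choice is $a=\norm{F_1}$. Another is the logarithmic norm \cite{Sod},
\[
\mu(F_1):=\max_i\Big((F_1)_{ii}+\sum_{j\ne i}|(F_1)_{ij}|\Big),
\]
because $e^{tF_1}=\lim_m(\Id+tF_1/m)^m$ and $\norm{\Id+tF_1/m}=1+t\mu(F_1)/m$ for
large $m$. To $a$ we attach the increasing function
\begin{equation}\label{eq:tau}
\tau(t):=\int_0^te^{as}\dd s,\qquad\text{which satisfies}\quad 1+a\tau(t)=e^{at}.
\end{equation}

\section{Carleman embedding}\label{sec:embedding}

\subsection{Infinite-dimensional ODE}

By the product rule,
\begin{equation}\label{eq:lift}
(x^{[k]})'=A_kx^{[k]}+B_kx^{[k+1]},\qquad k\ge1,
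\end{equation}
where
\[
A_k:=\sum_{\nu=1}^k\Id^{[\nu-1]}\otimes F_1\otimes\Id^{[k-\nu]},\qquad
B_k:=\sum_{\nu=1}^k\Id^{[\nu-1]}\otimes F_2\otimes\Id^{[k-\nu]}.
\]
These are the matrices $A^k_k$ and $A^k_{k+1}$ of \cite{FP}. The summands of $A_k$
act on different factors and so commute, which gives $e^{tA_k}=(e^{tF_1})^{[k]}$.
Hence, by \eqref{eq:cross} and \eqref{eq:a},
\begin{equation}\label{eq:blocks}
\norm{e^{tA_k}}\le e^{kat}\quad(t\ge0),\qquad\norm{B_k}\le kb.
\end{equation}

\subsection{Truncation}

The truncation of order $N\ge1$ is the linear system
\begin{equation}\label{eq:trunc}
\hat y_k'=A_k\hat y_k+B_k\hat y_{k+1},\qquad\hat y_k(0)=x_0^{[k]},\qquad
1\le k\le N,
\end{equation}
closed by the convention $\hat y_{N+1}:=0$.

\subsection{Reduction to the quadratic case}

Suppose that $w'=f(w)$, where $f$ is polynomial of degree $d\ge2$ and $f(0)=0$.
The derivative of $x=(w,w^{[2]},\dots,w^{[d-1]})$ involves only monomials in $w$ of
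degree between $1$ and $2d-2$. Each is a coordinate of $x$ or a product of two
coordinates, so $x$ solves a system of the form \eqref{eq:ode}. As in \cite{FP},
the results below apply to higher degree through the truncation of this quadratic
system.

\section{Main results}\label{sec:main}

\begin{definition}
The \emph{error blocks} are $\eta_k:=x^{[k]}-\hat y_k$ for $1\le k\le N+1$; in
particular $\eta_{N+1}=x^{[N+1]}$. The \emph{error} is
$\varepsilon:=\eta_1=x-\hat y_1$.
\end{definition}

The two theorems carry the same numbers as their counterparts in \cite{FP}. In
both, $N\ge1$ is arbitrary and $a$ is any number satisfying \eqref{eq:a}.

\subsection{Bound from an a priori estimate}

\begin{theorem}\label{thm:one}
Let $x$ solve \eqref{eq:ode}, let $t\in I$, and suppose that
$\norm{x(s)}\le\alpha$ for $0\le s\le t$. Then
\begin{equation}\label{eq:one}
\norm{\varepsilon(t)}\le\alpha\,\big(\alpha b\tau(t)\big)^N.
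\end{equation}
In particular, $\varepsilon(t)\to0$ as $N\to\infty$ if $\alpha b\tau(t)<1$.
\end{theorem}

For $a=\mu:=\mu(F_1)$ the right-hand side is
\[
\mathcal E_1(t)=\frac{\alpha^{N+1}\norm{F_2}^N}{\mu^N}\,(e^{\mu t}-1)^N,
\]
the first bound of \cite{FP}. When $\mu\ge0$, the condition $\alpha b\tau(t)<1$
becomes their condition $t<\mu^{-1}\ln(1+\mu/(\alpha b))$. Both formulas are read
as limits if $\mu=0$, and there is no condition if $\alpha b=0$. When $\mu<0$ we
have $\tau<1/|\mu|$, so the condition holds at all times provided
$\alpha b\le|\mu|$. In \cite{FP} convergence for $\mu<0$ is asserted without such a
proviso; Section~\ref{sec:example} shows that one is needed.

\subsection{Bound from the initial state}

\begin{theorem}\label{thm:two}
Let $\rho(t):=rb\tau(t)$. The solution of \eqref{eq:ode} extends to every $t\ge0$
with $\rho(t)<1$, and for every such $t$,
\begin{equation}\label{eq:two}
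\norm{\varepsilon(t)}\le\frac{re^{at}}{1-\rho(t)}\,\rho(t)^N.
\end{equation}
In particular, $\varepsilon(t)\to0$ as $N\to\infty$ at these times.
\end{theorem}

Take $a=\norm{F_1}>0$ and $\beta_0:=\norm{x_0}\norm{F_2}/\norm{F_1}$. Then
$\rho(t)=\beta_0(e^{\norm{F_1}t}-1)$, and the right-hand side of \eqref{eq:two} is
\[
\mathcal E_2(t)=
\frac{\norm{x_0}e^{\norm{F_1}t}}{(1+\beta_0)-\beta_0e^{\norm{F_1}t}}
\Big[\beta_0\big(e^{\norm{F_1}t}-1\big)\Big]^N.
\]
The condition $\rho(t)<1$ reads $t<T^*:=\norm{F_1}^{-1}\ln(1+1/\beta_0)$, with
$T^*=\infty$ if $\beta_0=0$. This is \cite[Theorem~4.3]{FP}. The restriction
$t<T^*$ on the inequality is implicit there, since $\mathcal E_2$ is undefined at
$T^*$ and negative afterwards.

\subsection{Relationship between the two bounds}

Both inequalities have the form $\norm{\varepsilon}\le u\cdot(u(0)b\tau)^N$, where
$u$ is an upper bound for $\norm{x}$. In the first $u=\alpha$, and in the second
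$u=re^{at}/(1-\rho)$.

In \cite[Section~4.3]{FP}, with $a=\norm{F_1}$, the final value $u(t)$ of the
second function is used as the constant $\alpha$ of the first theorem. The outcome
is $\mathcal E_2(t)$ multiplied by the exponentially large factor $(u(t)/r)^N$. Our
proof shows that this loss comes entirely from replacing $u$ by a constant. If $u$
is kept under the integral sign, backwards integration returns $\mathcal E_2$
exactly.

\subsection{Example}\label{sec:example}

Consider the scalar equation $x'=ax+\lambda x^2$, with $a,\lambda,x_0\in\R$. As
long as $\lambda x_0\tau(t)<1$,
\begin{equation}\label{eq:scalar}
x(t)=\frac{x_0e^{at}}{1-\lambda x_0\tau(t)},\qquad
\varepsilon(t)=x(t)\big(\lambda x_0\tau(t)\big)^N.
\end{equation}
The first formula is checked by differentiation, and the second is proved in
Remark~\ref{rem:scalar}. Three cases are instructive.
\begin{itemize}
\item If $a,\lambda,x_0>0$, then $\varepsilon=\mathcal E_2$ on $[0,T^*)$ and $x$
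blows up at $T^*$. So the bound and the horizon of Theorem~\ref{thm:two} are
attained.
\item If $a=-1$ and $\lambda=x_0=1$, then $x\equiv1$ and
$\varepsilon(t)=(1-e^{-t})^N$. So Theorem~\ref{thm:one} is attained with
$\alpha=1$. Here $\mu<0$, yet the error does not tend to $0$ as $t\to\infty$.
\item If $a=\lambda=-1$ and $x_0=2$, then $0<x\le2$ and
$|\varepsilon(t)|=x(t)(2-2e^{-t})^N$. Here $\mu<0$, yet the error diverges as
$N\to\infty$ for every $t>\ln2$. Divergence along a decaying solution is also noted
in \cite[Section~7.2]{Das}.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{The induction}

\begin{lemma}\label{lem:main}
Let $T\in I$, $R\ge0$ and $c\in\R$. Suppose that, for all $t\in[0,T]$, we have
$c\tau(t)<1$ and
\[
\norm{x(t)}\le u(t):=\frac{Re^{at}}{1-c\tau(t)}.
\]
Then $\norm{\varepsilon(t)}\le u(t)\big(Rb\tau(t)\big)^N$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
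For $1\le k\le N$, subtracting \eqref{eq:trunc} from \eqref{eq:lift} gives
$\eta_k'=A_k\eta_k+B_k\eta_{k+1}$ and $\eta_k(0)=0$. By variation of constants and
\eqref{eq:blocks},
\begin{equation}\label{eq:step}
\norm{\eta_k(t)}\le kb\int_0^te^{ka(t-s)}\norm{\eta_{k+1}(s)}\dd s.
\end{equation}
Let $g(z):=R^{N+1}z^N/(1-cz)$. Its derivatives of order less than $N$ vanish at
$0$, and
\begin{equation}\label{eq:g}
g^{(N)}(z)=N!\,\Big(\frac{R}{1-cz}\Big)^{N+1}.
\end{equation}
This is clear for $c=0$. For $c\ne0$ it holds because $z^N/(1-cz)$ differs from
$c^{-N}/(1-cz)$ by a polynomial of degree $N-1$.

We claim that, for $k=N,N-1,\dots,0$ and all $t\in[0,T]$,
\begin{equation}\label{eq:claim}
\norm{\eta_{k+1}(t)}\le\frac{b^{N-k}}{k!}\,e^{(k+1)at}\,g^{(k)}(\tau(t)),
\end{equation}
where $b^0=1$. For $k=N$, by \eqref{eq:cross} and \eqref{eq:g}, this is the
hypothesis $\norm{x}^{N+1}\le u^{N+1}$. If it holds for some $k\ge1$, insert it
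into \eqref{eq:step}. Since $e^{as}=\tau'(s)$ and $g^{(k-1)}(0)=0$,
\[
\norm{\eta_k(t)}
\le\frac{b^{N-k+1}}{(k-1)!}\,e^{kat}\int_0^tg^{(k)}(\tau(s))\,\tau'(s)\dd s
=\frac{b^{N-k+1}}{(k-1)!}\,e^{kat}\,g^{(k-1)}(\tau(t)),
\]
which is \eqref{eq:claim} for $k-1$. The case $k=0$ is the assertion of the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Apply Lemma~\ref{lem:main} with $T=t$, $R=\alpha$ and $c=-a$. By \eqref{eq:tau},
$1-c\tau(s)=e^{as}>0$, so $u$ is the constant $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

If $r=0$, then $x$ and all the $\hat y_k$ vanish identically. Otherwise put
\[
v(t):=r+b\int_0^te^{-as}\norm{x(s)}^2\dd s>0.
\]
Variation of constants in \eqref{eq:ode} gives $\norm{x(t)}\le e^{at}v(t)$.
Therefore $v'\le be^{at}v^2$, that is, $(1/v)'\ge-b\tau'$. Integrating,
$1/v\ge1/r-b\tau=(1-\rho)/r$, and so
\[
\norm{x(t)}\le\frac{re^{at}}{1-\rho(t)}\qquad\text{as long as }\rho(t)<1.
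\]
Thus $x$ cannot blow up while $\rho<1$, and it extends to all such times.
Lemma~\ref{lem:main} with $R=r$ and $c=rb$ now gives \eqref{eq:two}. \qed

\begin{remark}\label{rem:scalar}
For the scalar equation of Section~\ref{sec:example}, $A_k=ka$ and $B_k=k\lambda$.
So \eqref{eq:step} is an identity once the norms are removed and $b$ is replaced
by $\lambda$. With $R=x_0$ and $c=\lambda x_0$ we also have $x=u$. The induction
then consists of equalities, whatever the signs, and yields \eqref{eq:scalar}.
\end{remark}

\begin{remark}
The choice of norm enters the proofs only through \eqref{eq:cross} and
\eqref{eq:a}. Both hold for the Euclidean norm, real or complex, with $a$ the
largest eigenvalue of $(F_1+F_1^*)/2$; see \cite{Sod} for the latter.
Theorem~\ref{thm:two} then becomes the bound used in \cite{Ars}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Measured in the time $\tau$ and suitably rescaled, each error block of a quadratic
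system without constant term is at most the integral of the next one. The error is
therefore controlled by an $N$-th antiderivative, which identity \eqref{eq:g}
supplies in closed form. The two inequalities of Forets and Pouly are the cases
$c=-a$ and $c=rb$ of this one computation.

The argument relies on each block being driven only by the next. A forcing term
would couple it to the previous block as well, and we do not treat that case.

\end{document}
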